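# On a Short Proof that E⁴ Learns Fairly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cousins, Asadi, Lobo, and Littman (2024) show that their *Equitable Explicit Explore Exploit* (E⁴) algorithm is an *adversarial-fair KWIK* (KWIK-AF) learner for all Lipschitz welfare functions. We give a short, self-contained proof. One induction shows that the escape probability, which E⁴ already computes, controls the error in the value of every policy to every beneficiary. This replaces both the simulation lemma and the explore-exploit lemma, and needs no auxiliary MDP. Beyond the Bellman equations, we use only Hoeffding's inequality. The resulting bound is explicit and slightly sharper than the original. We also correct two slips in the published algorithm, and show that removing its timer saves a cubed logarithm.

**Keywords:** Fair RL · Vector-Valued MDP · KWIK Learning · Sample Complexity

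## 1 Introduction

When one agent acts on behalf of several groups, a *welfare function* specifies how their interests are to be weighed. Cousins et al. (2024) ask how much exploration such an agent needs if an adversary chooses both the welfare function and the states from which it must plan. Their main result (their theorem 4.4) is that, with high probability, E⁴ takes polynomially many exploration actions in its whole lifetime and outputs only $\varepsilon$-optimal policies.

Algorithms of this kind are usually analyzed through three MDPs: the true one, the empirical one, and an intermediate one that has the true dynamics on the well-sampled states. A simulation lemma links one pair, and an explore-exploit lemma links another. We compare the true and empirical MDPs directly, one step at a time.

This note contributes the following.

1. Lemma 4.3 bounds the value error of all policies by the *empirical* escape probability plus two small terms. Since E⁴ thresholds exactly this probability, its exploitation guarantee follows at once.
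2. Theorem 4.4 recovers the main theorem with the algorithm's original constants, and improves the product $|\mathcal S|\log\frac{|\mathcal S||\mathcal A|g}{\delta}$ in its bound to a sum.
3. Section 4.3, which the main proof does not use, gives a variant with no horizon, timer, or escape attempts, and with a smaller bound.

### 1.1 Related Work

The only earlier proof of the theorem that we know is the original. As outlined in section 4.3 of Cousins et al. (2024), it combines uniform approximation of MDPs, an imported simulation lemma, several technical lemmata including an explore-exploit lemma, and binomial tail bounds. Our comparison rests on that outline, as we did not have their appendix. The approach descends from E³ (Kearns and Singh, 2002) and R-max (Brafman and Tennenholtz, 2002), and was systematized by Kakade (2003) and Strehl et al. (2009). From this tradition we keep the idea of charging each successful escape to a new sample.

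The closest precedent for lemma 4.3 is in reward-free exploration. Building on Fiechter (1994), Kaufmann et al. (2021, section 3) bound the error of all policies in an episodic MDP by a Bellman recursion in the empirical model. Our one-step decomposition is theirs. What we add is that the escape recursion of E⁴ already serves as such a bound, and that the same induction absorbs the infinite discounted tail.

Three smaller devices are standard: drawing samples in advance (Lattimore and Szepesvári, 2020), a union bound over sets of states (Weissman et al., 2003), and Chernoff's exponential-moment method. Sharper multi-objective rates are known for linear preferences, given episodic resets (Wu et al., 2021) or a simulator (Wang, 2026). A KWIK-AF learner has neither.

### 1.2 Background

**Reinforcement Learning** Let $\mathcal M=\langle\mathcal S,\mathcal A,\mathbf P,\mathbf R,\gamma\rangle$ be a finite MDP with $g$ beneficiaries and $\gamma\in(0,1)$. Playing $a$ at $s$ yields a random *outcome* $(\boldsymbol r,s')\in[0,R_{\max}]^g\times\mathcal S$, where $\boldsymbol r$ has mean $\mathbf R(s,a)$ and $s'\sim\mathbf P(s,a)$. We write $\mathbf Pf(s,a)$ for the mean of $f(s')$.

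The vector of expected discounted rewards of policy $\pi$ from $s$ is $\mathbf V^\pi(s)\in[0,\frac{R_{\max}}{1-\gamma}]^g$. The policy class $\Pi$ may be either the stationary stochastic policies or all randomized policies that depend on past states and actions. Our proof covers both.

**Welfare** We assume only that $|\mathrm W(\boldsymbol v)-\mathrm W(\boldsymbol v')|\le\lambda\|\boldsymbol v-\boldsymbol v'\|_\infty$. For tolerance $\varepsilon$, let

$$\rho\doteq\frac{\lambda R_{\max}}{\varepsilon(1-\gamma)}\ .$$

If $\rho\le1$, every policy is $\varepsilon$-optimal, so asymptotic bounds concern $\rho\ge1$.

**Concentration** The average of $m$ i.i.d. $[0,1]$-valued variables exceeds its expectation by more than $\alpha>0$ with probability at most $e^{-2m\alpha^2}$ (Hoeffding, 1963).

## 2 An Illustrative Example

The following MDP shows the three ways in which an empirical model can misjudge a value.

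**Example 2.1** (Leaky Corridor)**.** *A corridor of well-sampled, zero-reward states leads in $\ell$ steps to an unexplored absorbing state that pays $R_{\max}$. The empirical model assigns that state no reward. In units of $\frac{R_{\max}}{1-\gamma}$, the value error at the entrance is $\gamma^\ell$.*

Suppose the agent looks $k$ steps ahead. If $\ell\le k$, its model shows that the unexplored state is reachable. If $\ell>k$, the error is at most $\gamma^k$. If each corridor state also leaks to the paying state with a probability $\alpha$ that the samples missed, the latter bound grows by at most $k\alpha$. Lemma 4.3 says that these three terms bound the error in every MDP.

## 3 The Adversarial Fair Learning Model

We use the protocol of Cousins et al. (2024). At each step, the agent sees its state $s$ and a $\lambda$-Lipschitz welfare function $\mathrm W$ chosen by an adversary. It may take an *exploration action*, in which case it observes the outcome and moves accordingly. It may instead output an *exploitation policy*, in which case the adversary picks the next state. The adversary may know $\mathcal M$ and the entire history.

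**Definition 3.1** (KWIK-AF Learner)**.** *An agent is a KWIK-AF learner with sample complexity $\mathrm m$ if, for every MDP, adversary, $\varepsilon>0$, and $\delta\in(0,1)$, both conditions below hold with probability at least $1-\delta$.*

1. ***Exploration:*** *The infinite run contains at most $\mathrm m$ exploration actions.*
2. ***Exploitation:*** *Every policy $\hat\pi$ output at a state $s$ for a welfare function $\mathrm W$ satisfies $\mathrm W(\mathbf V^{\hat\pi}(s))\ge\sup_{\pi\in\Pi}\mathrm W(\mathbf V^\pi(s))-\varepsilon$.*

## 4 Algorithms and Analysis for Fair Learning

Section 4.1 restates E⁴, section 4.2 analyzes it, and section 4.3 gives the variant.

### 4.1 The E⁴ Algorithm

The published parameters are

$$T\doteq\max\bigl(1,\lceil\log_{1/\gamma}(6\rho)\rceil\bigr),\qquad \alpha\doteq\frac{2\varepsilon(1-\gamma)^2}{3\lambda\bigl(2\sqrt{R_{\max}}+\gamma R_{\max}+6T(1-\gamma)R_{\max}\bigr)}\ ,\tag{1}$$

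$$E\doteq2\alpha T,\qquad \mathrm m_{\rm knw}\doteq\left\lceil\frac1{2\alpha^2}\ln\frac{2|\mathcal S||\mathcal A|(2^{|\mathcal S|}-2+2g)}{\delta}\right\rceil .\tag{2}$$

Write $N\doteq|\mathcal S||\mathcal A|\,\mathrm m_{\rm knw}$. From (1), the analysis needs only

$$\gamma^T\le\frac1{6\rho}\qquad\text{and}\qquad\alpha T\le\frac1{9\rho}\ ,\tag{3}$$

where the second bound follows by keeping just the last term in the denominator of $\alpha$.

A state is *known* once each of its actions has $\mathrm m_{\rm knw}$ recorded outcomes. The other states form $\mathcal S_{\rm unk}$. The empirical MDP $\hat{\mathcal M}$, with components $\hat{\mathbf P},\hat{\mathbf R}$ and values $\hat{\mathbf V}$, averages the records at known states and makes unknown states absorbing with reward $\mathbf 0$.

The *escape probability* of a policy from $s$ is its probability, in $\hat{\mathcal M}$, of reaching $\mathcal S_{\rm unk}$ within $T$ steps. The deterministic time-dependent policy $\pi_{\rm esc}$ maximizes the sum of these probabilities over $s$. A known state lies in $\mathcal S_{\rm out}$ if its escape probability under $\pi_{\rm esc}$ is at least $E$, and in $\mathcal S_{\rm inn}$ otherwise.

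> **Algorithm 1** (E⁴; Cousins et al., 2024). Initialize $t\leftarrow T$. Given $s$ and $\mathrm W$, apply the first rule that fits.
>
> 1. If $s\in\mathcal S_{\rm unk}$, *wander*: set $t\leftarrow T$, play a least-recorded action, and record the outcome. If $s$ becomes known, remove it from $\mathcal S_{\rm unk}$ and recompute $\hat{\mathcal M}$, $\pi_{\rm esc}$, $\mathcal S_{\rm out}$, and $\mathcal S_{\rm inn}$.
> 2. If $t<T$, *continue the attempt*: set $t\leftarrow t+1$ and play $\pi_{\rm esc}(s,t)$.
> 3. If $s\in\mathcal S_{\rm inn}$, *exploit*: output $\hat\pi\in\operatorname{argmax}_{\pi\in\Pi}\mathrm W(\hat{\mathbf V}^\pi(s))$.
> 4. If $s\in\mathcal S_{\rm out}$, *begin an attempt*: set $t\leftarrow0$ and play $\pi_{\rm esc}(s,0)$.

Rule 1 follows the authors' prose description. Their pseudocode computes $\pi_{\rm esc}$ one line before removing $s$ from $\mathcal S_{\rm unk}$. Those two lines must be exchanged, since otherwise every state is a target at the first update and $\pi_{\rm esc}$ is arbitrary.

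### 4.2 Theoretical Analysis

Complete proofs of the following statements are in appendix A.

Wandering plays each pair $(s,a)$ at most $\mathrm m_{\rm knw}$ times, so there are at most $N$ wandering actions. We may therefore draw a *list* of $\mathrm m_{\rm knw}$ independent outcomes for each pair before the run, and serve wandering actions from these lists in order. Actions at known states receive fresh draws. This does not change the law of the run, and transitions from known states still follow $\mathbf P$ after we condition on the lists.

**Lemma 4.1** (Accuracy at Known States)**.** *With probability at least $1-\frac\delta2$, the lists are* accurate*, meaning that whenever $s$ is known, all $a\in\mathcal A$ and $f:\mathcal S\to[0,1]$ satisfy*

$$|\mathbf Pf(s,a)-\hat{\mathbf P}f(s,a)|\le\alpha\qquad\text{and}\qquad\|\mathbf R(s,a)-\hat{\mathbf R}(s,a)\|_\infty\le\alpha R_{\max}\ .$$

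**Definition 4.2** (Value Error and Escape Value)**.** *For the current model, let*

$$\Delta(s)\doteq\frac{1-\gamma}{R_{\max}}\,\sup_{\pi\in\Pi}\|\mathbf V^\pi(s)-\hat{\mathbf V}^\pi(s)\|_\infty\in[0,1]\ .$$

*Let $u_k\doteq1$ on $\mathcal S_{\rm unk}$. At known states, let $u_0(s)\doteq0$ and $u_{k+1}(s)\doteq\max_a\hat{\mathbf P}u_k(s,a)$.*

This is the Bellman recursion for reaching $\mathcal S_{\rm unk}$. No policy has escape probability above $u_T(s)$, and the greedy policy attains $u_T(s)$ from all $s$ at once. Any maximizer of the sum must do the same, so $u_T<E$ on $\mathcal S_{\rm inn}$.

**Lemma 4.3** (Escape Value Bounds Value Error)**.** *If the lists are accurate, then for all $s\in\mathcal S$ and $k\ge0$,*

$$\Delta(s)\le u_k(s)+k\alpha+\gamma^k\ .$$

**Theorem 4.4** (KWIK-AF Guarantee for E⁴)**.** *Algorithm 1, with the published $\alpha$ or any other $\alpha>0$ satisfying (3), is a KWIK-AF learner for all $\lambda$-$\|\cdot\|_\infty$ Lipschitz welfare functions, with sample complexity $(1+\frac8\alpha)N$. For the published $\alpha$, with $\rho\ge1$ and $R_{\max}\ge1$, this is*

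$$\mathcal O\left(|\mathcal S||\mathcal A|\,(\rho T)^3\left(|\mathcal S|+\log\frac{|\mathcal S||\mathcal A|g}{\delta}\right)\right)\subseteq\mathrm{Poly}\left(|\mathcal S|,|\mathcal A|,\tfrac1{1-\gamma},R_{\max},\log g,\tfrac1\varepsilon,\log\tfrac1\delta,\lambda\right).\tag{4}$$

*Proof Sketch.* On $\mathcal S_{\rm inn}$, lemma 4.3 gives $\Delta\le\frac1{2\rho}$, so every welfare is estimated to within $\frac\varepsilon2$. During an attempt, the model's forecast of success starts at $2\alpha T$ or more, and loses at most $\alpha$ per step in expectation. Each attempt thus succeeds with probability at least $\alpha T$, and at most $N$ attempts can succeed. □

Since $T\le5\log_{1/\gamma}\rho$ once $\rho\ge\max(2,1/\gamma)$, (4) implies the published bound

$$\mathcal O\left(|\mathcal S|^2|\mathcal A|\,\bigl(\rho\log_{1/\gamma}\rho\bigr)^3\log\frac{|\mathcal S||\mathcal A|g}{\delta}\right).$$

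The explicit bound in theorem 4.4 holds for all parameters. The asymptotic form, here and in the original, cannot hold uniformly as $R_{\max}\to0$. Indeed, shrinking $R_{\max}$ and $\varepsilon$ in proportion fixes $\rho$ and $T$, while the term $\sqrt{R_{\max}}$ sends $\mathrm m_{\rm knw}$ to infinity, and even a one-state MDP costs $\mathrm m_{\rm knw}$ actions. If $\sqrt{R_{\max}}$ is replaced by $R_{\max}$ in (1), our proof gives (4) for every $R_{\max}>0$.

### 4.3 On Removing the Timer

Discounting the escape value makes the horizon unnecessary. Exploring greedily on such a value is an old idea (Fiechter, 1994; Szita and Lőrincz, 2008; Kaufmann et al., 2021). It suits this model because the adversary gains control only where the value is low, and so cannot undo the agent's progress.

> **Algorithm 2.** Set $\alpha\doteq\frac{1-\gamma}{6\rho}$, and compute $\mathrm m_{\rm knw}$ and $N$ from it as before. Let $u:\mathcal S\to[0,1]$ be the unique function with $u=1$ on $\mathcal S_{\rm unk}$ and $u(s)=\gamma\max_a\hat{\mathbf P}u(s,a)$ elsewhere. At an unknown state, wander and update the model. At a known state, exploit if $u(s)<\frac1{3\rho}$, and otherwise play an action attaining the maximum.

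**Theorem 4.5** (Learning without a Timer)**.** *For $\rho\ge1$ and every $R_{\max}>0$, algorithm 2 is a KWIK-AF learner for the same welfare class, with sample complexity*

$$\left\lceil\frac{8N}{\alpha}\right\rceil\in\mathcal O\left(|\mathcal S||\mathcal A|\left(\frac{\rho}{1-\gamma}\right)^3\left(|\mathcal S|+\log\frac{|\mathcal S||\mathcal A|g}{\delta}\right)\right).$$

## 5 Conclusion

The guarantee for E⁴ rests on one quantity, the empirical escape probability. When it is small, it certifies the values of all policies. When it is large, it forecasts real progress. Fairness enters only through a union bound over beneficiaries and one use of Lipschitz continuity. We do not claim that these rates are optimal, and we leave the minimax sample complexity of KWIK-AF learning open.

## A Proofs

### A.1 The Main Theorem

*Proof of lemma 4.1.* Consider the following $2^{|\mathcal S|}-2+2g$ functions of an outcome: the indicators of $s'\in B$ for $\emptyset\ne B\subsetneq\mathcal S$, and $\boldsymbol r_i/R_{\max}$ and $1-\boldsymbol r_i/R_{\max}$ for each $i$. By Hoeffding's inequality, a union bound, and (2), with probability at least $1-\frac\delta2$ none of their list averages exceeds its expectation by more than $\alpha$. The family is closed under $\phi\mapsto1-\phi$, so the bounds are two-sided. They extend from indicators to all $f:\mathcal S\to[0,1]$ because $f=\int_0^1\mathbb 1\{f>x\}\,dx$. □

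*Proof of lemma 4.3.* Fix a known state $s$, a policy $\pi$, and a beneficiary $i$, and scale all values by $\frac{1-\gamma}{R_{\max}}$. Given the first action $a$, let $f,\hat f:\mathcal S\to[0,1]$ be the values to $i$ of the continuation of $\pi$ in $\mathcal M$ and $\hat{\mathcal M}$. The continuation lies in $\Pi$, so $|f-\hat f|\le\Delta$. By the Bellman equations, the difference between the two values of $\pi$ at $s$ is an average over $a$ of

$$(1-\gamma)\frac{\mathbf R_i(s,a)-\hat{\mathbf R}_i(s,a)}{R_{\max}}+\gamma(\mathbf P-\hat{\mathbf P})f(s,a)+\gamma\hat{\mathbf P}(f-\hat f)(s,a)\ .$$

The first two terms total at most $\alpha$ in absolute value. Hence, at every known $s$,

$$\Delta(s)\le\alpha+\gamma\max_a\hat{\mathbf P}\Delta(s,a)\ .\tag{5}$$

Now induct on $k$. If $k=0$ or $s$ is unknown, the claimed bound is at least $1$, so it holds. Otherwise, (5) and the case $k-1$ give

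$$\Delta(s)\le\alpha+\gamma\bigl(u_k(s)+(k-1)\alpha+\gamma^{k-1}\bigr)\le u_k(s)+k\alpha+\gamma^k\ .\qquad\square$$

*Proof of theorem 4.4.* Condition on any accurate lists. By lemma 4.1, it suffices to show that the exploitation condition always holds and that the exploration condition fails with probability at most $\frac\delta2$.

**Exploitation.** At $s\in\mathcal S_{\rm inn}$ we have $u_T(s)<2\alpha T$, so lemma 4.3 and (3) give

$$\Delta(s)\le3\alpha T+\gamma^T\le\frac1{3\rho}+\frac1{6\rho}=\frac1{2\rho}\ .$$

For every policy and every $\lambda$-Lipschitz $\mathrm W$, true and empirical welfare at $s$ thus differ by at most $\frac{\lambda R_{\max}}{1-\gamma}\cdot\frac1{2\rho}=\frac\varepsilon2$. A maximizer of empirical welfare is therefore $\varepsilon$-optimal.

**Exploration.** At most $N$ actions are wandering actions, and all others belong to attempts. If $E>1$, there are no attempts. So assume $E\le1$, which gives $\alpha\le\frac12$ and hence $N\ge\ln\frac2\delta$ by (2).

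Condition on the history up to the start of an attempt. During the attempt, the model is fixed and the adversary cannot move the agent. Let $s_0,\dots,s_T$ be the states visited, with the sequence frozen on reaching $\mathcal S_{\rm unk}$. Call the attempt a *success* if $s_T\in\mathcal S_{\rm unk}$.

Let $q_t(s)$ be the probability in $\hat{\mathcal M}$ that $\pi_{\rm esc}$, run from $s$ at time $t$, reaches $\mathcal S_{\rm unk}$ by time $T$. Then $q_t=1$ on $\mathcal S_{\rm unk}$, and $q_t(s)=\hat{\mathbf P}q_{t+1}(s,\pi_{\rm esc}(s,t))$ for known $s$ and $t<T$. Accuracy, applied to $f=q_{t+1}$, gives $\mathbb E\,q_{t+1}(s_{t+1})\ge\mathbb E\,q_t(s_t)-\alpha$. Since $s_0\in\mathcal S_{\rm out}$,

$$\mathbb P(\text{success})=\mathbb E\,q_T(s_T)\ge q_0(s_0)-\alpha T\ge\alpha T\ .\tag{6}$$

Each success is immediately followed by a wandering action, so the run has at most $N$ successes. If there is an $n$th attempt, let $Z_n\doteq2^{-K_n}$, where $K_n$ counts the successes among the first $n$ attempts. Otherwise let $Z_n\doteq0$. With $Z_0\doteq1$, (6) gives $\mathbb EZ_n\le(1-\frac{\alpha T}2)\,\mathbb EZ_{n-1}$. For $n=\lceil\frac{4N}{\alpha T}\rceil$, therefore,

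$$\mathbb P(\text{there is an $n$th attempt})\le2^N\,\mathbb EZ_n\le2^Ne^{-2N}\le e^{-N}\le\tfrac\delta2\ .$$

Outside this event there are fewer than $\frac{4N}{\alpha T}$ attempts, each of at most $T+1\le2T$ actions. The total is then at most $N+\frac{8N}\alpha$.

**Asymptotic form.** For $\rho\ge1$, we have $1-T(1-\gamma)\le\gamma^T\le\frac16$, so $\frac1{1-\gamma}\le\frac65T$. For $R_{\max}\ge1$, (1) then gives

$$9\le\frac1\alpha=9\rho T+\frac{3\rho}{2(1-\gamma)}\left(\frac2{\sqrt{R_{\max}}}+\gamma\right)\le15\rho T\ .$$

If $\sqrt{R_{\max}}$ is replaced by $R_{\max}$ in (1), the last parenthesis becomes $2+\gamma$, and the same bounds hold for every $R_{\max}$. Since $2^{|\mathcal S|}-2+2g\le2^{|\mathcal S|}g$, we have $\mathrm m_{\rm knw}\in\mathcal O\bigl(\alpha^{-2}(|\mathcal S|+\log\frac{|\mathcal S||\mathcal A|g}\delta)\bigr)$, which yields (4). The bound is polynomial because $T\le1+\frac{\ln(6\rho)}{1-\gamma}$. □

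### A.2 The Variant

*Proof of theorem 4.5.* The function $u$ exists and is unique because its defining map is a $\gamma$-contraction of $[0,1]^{\mathcal S}$. Lemma 4.1 and (5) hold unchanged, and again $N\ge\ln\frac2\delta$. Condition on accurate lists.

**Exploitation.** Let $d\doteq\max_s(\Delta(s)-u(s))$. If an unknown state attains the maximum, then $d\le0$. Otherwise (5) gives $d\le\alpha+\gamma d$. In both cases $d\le\frac1{6\rho}$, so $\Delta\le\frac1{2\rho}$ wherever the agent exploits, and we conclude as before.

**Exploration.** Let $x_n\in[\frac1{3\rho},1]$ be the current value of $u$ at the state where the $n$th exploration action is taken, and let $K_n$ count the wandering actions before it. Put $Z_n\doteq4^{-K_n}(2-x_n)$, or $Z_n\doteq0$ if there is no such action.

If the $n$th action is a wandering action, then $x_n=1$ and $Z_{n+1}\le Z_n/2$. Otherwise $u$ does not change, and given the past, the next state $s'$ satisfies

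$$\mathbb E\,u(s')\ge\frac{x_n}\gamma-\alpha\ge x_n+\frac{1-\gamma}{3\rho}-\alpha=x_n+\alpha\ .$$

If $u(s')\ge\frac1{3\rho}$, the agent explores at $s'$ and $x_{n+1}=u(s')$. If not, then whatever the adversary does, any next exploration action has $x_{n+1}\ge\frac1{3\rho}>u(s')$. Either way, $Z_{n+1}\le4^{-K_n}(2-u(s'))$.

Both kinds of action therefore give $\mathbb EZ_{n+1}\le(1-\frac\alpha2)\,\mathbb EZ_n$. As $Z_1\le2$, the probability of more than $n=\lceil8N/\alpha\rceil$ exploration actions is at most

$$4^N\,\mathbb EZ_{n+1}\le2\cdot4^Ne^{-4N}\le e^{-N}\le\tfrac\delta2\ .$$

The asymptotic form follows from the bound on $\mathrm m_{\rm knw}$ above. □
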